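\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\title{Explosion and Divergence of High Order Gaussian Moment Closures for Logistic Birth-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the standard moment closures of a birth-death process become exact as the number $N$ of retained moments grows. For the nonstationary logistic process with a light-tailed initial law, we show that the three classical Gaussian closures fail. Under the central moment and Hermite closures, the first three computed moments become unbounded as $N\to\infty$ within time $O(\log\log N/N)$, provided only that births are possible at time zero. Under the cumulant closure, the computed mean reaches $-\infty$ within time $O(1/N)$ along a set of orders with bounded gaps. This holds whenever the initial moment generating function has zeros and the nearest ones are simple and of modulus greater than $2$. For time-homogeneous networks with quadratic rates, under a sign condition met by binding and dimerization reactions, none of the three closures has a stable steady state with mean in a given bounded set once $N$ is large. Closures that respect the integer state space behave differently. For the logistic process, the Poisson-Charlier closure converges faster than any geometric rate, and the factorial cumulant closure converges geometrically under a zero-free condition.

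\medskip
\noindent\textbf{Keywords:} Birth-Death Processes, Moment Closure, Cumulant Neglect, Time-Varying Rates, Invariant Cones, Poisson-Charlier Polynomials.

\medskip
\noindent\textbf{AMS subject classification:} 60J27, 60K25, 65L20.
\end{abstract}

\section{Introduction}

Birth-death processes describe queues, populations and chemical reactions, and often only their first few moments are wanted. When a rate is nonlinear, each moment equation involves a higher moment. A \emph{closure approximation} keeps $N$ moments and expresses the next one in terms of them. It is natural to hope that a poor approximation can be repaired by raising $N$.

The best known closures are modelled on the Gaussian distribution. The cumulant closure, which goes back to Whittle \cite{Wh}, sets the cumulants beyond order $N$ to zero. The central moment closure does the same with central moments \cite{En06,AKS}. Hermite expansions have been used for queues by Massey and Pender \cite{MP} and Pender \cite{PeGC}. The standard test problem is the logistic process \cite{MK,Na,SH}.

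Most of what is known about these closures concerns a fixed order. Grima \cite{Gr} determined their accuracy for large monostable systems. N{\aa}sell \cite{Na} and Schnoerr et al.\ \cite{SSG} found spurious equilibria and other unphysical behavior at low orders. The limit $N\to\infty$ has been examined in other settings. Bal et al.\ \cite{BMZZ} prove that Fourier closures converge for a class of diffusions on the torus. Cai and Torrilhon \cite{CT} discuss the divergence of Hermite expansions in gas kinetics. Bender et al.\ \cite{BKK} give numerical evidence that truncated Dyson-Schwinger equations have the wrong limit. We know of no published result that decides this limit for the Gaussian closures of a nonlinear birth-death process.

Engblom and Pender \cite{EP}, building on \cite{En09,PePC}, objected that Gaussian expansions ignore the integer state space, and expanded the state probabilities in Poisson-Charlier polynomials instead. Their error bounds concern the projection of the exact law, and not the solution of the closed equations. This leaves open whether discreteness is merely convenient for the analysis, or whether a closure that ignores it must fail.

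In this paper we show that, for the logistic process, the Gaussian closures do fail, and that they fail sooner as the order grows. The proofs rest on a cone of polynomials that is invariant under the error equation. The cone lets us follow an exponentially small truncation error through the nonlinear regime until the solution explodes.

\subsection*{Contributions to Literature}

All results on the logistic process assume that the initial law has an entire generating function. The rates are held fixed as $N\to\infty$.

\begin{itemize}
\item The cumulant closure explodes within time $O(1/N)$ along a set of orders with bounded gaps, under a condition (Z) on the zeros of the initial moment generating function (Theorem~\ref{th:K}). Condition (Z) excludes deterministic and Poisson laws. However, for an infinite server queue with pairwise abandonment started from such a law, it holds at every positive time (Proposition~\ref{pr:Z}).

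\item The central moment and Hermite closures diverge along the full sequence of orders, from every initial law under which births are possible (Theorem~\ref{th:H}).

\item For time-homogeneous networks with quadratic rates, we compute exactly how the three closures change volume. Under a sign condition, the formula rules out stable steady states and cycles with bounded mean at high order (Theorem~\ref{th:net}).

\item For comparison, the Poisson-Charlier closure of the logistic process converges. So does the factorial cumulant closure, if the generating function has no zeros in a disc of radius greater than $1$ about $z=1$. Convergence is uniform in time if the linear death rate is bounded away from zero (Theorem~\ref{th:P}).
\end{itemize}

\subsection*{Organization of Paper}

Section 2 defines the model and the closures. Section 3 treats the Gaussian closures, and Section 4 the Poisson closures. Section 5 checks the hypotheses for some specific processes, and Section 6 lists what remains open. The Appendix constructs the invariant cone.

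\section{Nonstationary Logistic Model}

Let $Q(t)$ be a birth-death process on $\{0,1,2,\dots\}$ with birth and death rates
\begin{equation}\label{eq:rates}
\psi_\alpha(t,x)=\lambda(t)+\beta(t)x,\qquad \psi_\delta(t,x)=\mu(t)x+x(x-1).
\end{equation}
The functions $\lambda,\beta,\mu$ are continuous, bounded and nonnegative. The quadratic coefficient has been set to one by the choice of time unit. We assume throughout that $\E z^{Q(0)}<\infty$ for all $z>0$, and we write $m_j(t)=\E Q(t)^j$.

For $z\ge2$, the generator maps $z^x$ to a function bounded above by $C_z-z^x$, where $\log C_z=O(z\log z)$. Therefore
\begin{equation}\label{eq:growth}
\sup_{t\ge0}\E z^{Q(t)}\le \E z^{Q(0)}+C_z .
\end{equation}
Thus $\Gamma(z,t)=\E z^{Q(t)}$ is entire in $z$, bounded on compact sets uniformly in $t$, and continuously differentiable in $t$. It satisfies the forward equation
\begin{equation}\label{eq:Gamma}
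\partial_t\Gamma=(z-1)\left[\lambda\Gamma+(\beta z-\mu)\Gamma'-z\Gamma''\right].
\end{equation}
Primes always refer to the variable other than time. The moments are generated by $M(\theta,t)=\Gamma(e^{-\theta},t)$, and the factorial moments by $G(s,t)=\Gamma(1-s,t)$. These satisfy
\begin{align}
\partial_tM&=(e^\theta-1)M''+b_1M'+b_0M,\label{eq:M}\\
\partial_tG&=\cA G:=s(1-s)G''+s\big(\beta(1-s)-\mu\big)G'-\lambda sG,\label{eq:G}
\end{align}
where $b_1=(1-\mu)(e^\theta-1)+\beta(1-e^{-\theta})$ and $b_0=\lambda(e^{-\theta}-1)$.

We write $\Pi_n$ for truncation of a power series at degree $n$, and $[\Phi]_n$ for its coefficient of degree $n$. The equations for $m_1,\dots,m_N$ involve only one further unknown, $m_{N+1}$.

\begin{definition}\label{def}
Let $N\ge3$. A closure of order $N$ determines $m_{N+1}$ from the relation
\begin{equation}\label{eq:close}
\big[\Phi\exp(-\Pi_p\log\Phi)\big]_{N+1}=0 .
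\end{equation}
The \emph{Gaussian closures} take $\Phi=M$. They are the \emph{central moment closure} ($p=1$), the \emph{Hermite closure} ($p=2$) and the \emph{cumulant closure} ($p=N$). The \emph{Poisson closures} take $\Phi=G$. They are the \emph{Poisson-Charlier closure} ($p=1$) and the \emph{factorial cumulant closure} ($p=N$).
\end{definition}

For $p=N$, relation \eqref{eq:close} says that the cumulant, or the factorial cumulant, of order $N+1$ vanishes. Factorial cumulants are truncated in this way in \cite{BCC}, for example. The Poisson-Charlier closure is the scheme of \cite{EP} with the Poisson parameter equal to the computed mean.

Each closure is a system of $N$ differential equations with polynomial right-hand side. We start it from the exact moments, write $\bar m_j(t)$ for its solution, and let $[0,T_N)$ be its maximal interval of existence. Any series $\bar M$ or $\bar G$ that carries the closure's moments through order $N+1$ satisfies \eqref{eq:M} or \eqref{eq:G} up to terms of degree greater than $N$.

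\section{Gaussian Closures}

\subsection{Motivation}

The moment equations have the form
\[
\dot m_n=-n\,m_{n+1}+\Big[\binom n2+n(1+\beta-\mu)\Big]m_n+\text{lower moments}.
\]
The term $\binom n2$ arises because a death is a jump of unit size. Summed over $n\le N$, it contributes about $N^3/6$ to the trace of the Jacobian. A Gaussian closure sets $m_{N+1}=(N+1)m_1m_N+\cdots$, which offsets only about $N^2m_1$. A Poisson closure sets $m_{N+1}=(N+1)(m_1+N/2)m_N+\cdots$, which makes the trace negative for large $N$.

A positive trace does not show that the particular solution started from the exact moments is inaccurate. For that we need a lower bound on its error.

\subsection{An invariant cone}

Fix $r>2$ and $B>0$. Let $g=\sum g_k\theta^k$ and $h=\sum h_k\theta^k$ be real power series with
\begin{equation}\label{eq:gh}
|g_k|,\ |h_k|\le Br^{-k},\qquad k\ge0 .
\end{equation}
For real polynomials $U=\sum_{n=1}^Nu_n\theta^n$, define
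\[
\cL U=\Pi_N\big[(e^\theta-1)U''+g\,\theta U'+hU\big].
\]
Given $0<\rho_2\le\dots\le\rho_N$, we consider the cone
\[
\cC=\{U:\ u_1\ge0,\quad u_{n-1}\le\rho_nu_n\ \text{ for }2\le n\le N\}.
\]
Cones of this kind are familiar from the monotone likelihood ratio order \cite{Ka}. Elements of $\cC$ have nonnegative coefficients. The cone is preserved when $u_n$ is multiplied by a nonnegative nondecreasing sequence. Since $\rho_n$ is nondecreasing, it is also preserved by $U\mapsto\Pi_N[\theta U]$. Hence it is preserved by $U\mapsto\Pi_N[\Phi U]$ whenever $\Phi$ has nonnegative coefficients.

\begin{lemma}\label{le:cone}
There are $N_0$ and $\delta>0$, depending only on $B$ and $r$, with the following property. For each $N\ge N_0$ one can choose $0<\rho_2\le\dots\le\rho_N\le 7/2$ so that, for all $g,h$ satisfying \eqref{eq:gh} and all $U\in\cC$:
\begin{enumerate}
\item[(i)] $[\cL U]_n\ge\frac12n(n+1)u_{n+1}$ for $1\le n<N$, and $[\cL U]_N\ge\frac14N^2u_N$.
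\item[(ii)] If $u_{n-1}=\rho_nu_n$, then $\Delta_n(U):=\rho_n[\cL U]_n-[\cL U]_{n-1}\ge0$. If moreover $n=N$, then $\Delta_N(U)\ge\delta N^2u_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{le:flow}
Let $N\ge N_0$, $\kappa\in\{0,1\}$ and $\eta=\min(\delta/4,1/8)$. Let $f(t)$ be continuous, and let $g,h$ satisfy \eqref{eq:gh} with coefficients continuous in $t$. Suppose that $U(0)=0$ and
\begin{equation}\label{eq:mod}
\dot U=\cL U+\kappa\,\Pi_N\big[(e^\theta-1)(U')^2\big]+\max\{f,-\eta N^2u_N\}\,\theta^N .
\end{equation}
As long as $U$ exists, it lies in $\cC$, its coefficients are nondecreasing in time, and
\begin{gather}
\dot u_N\ge\tfrac18N^2u_N+f^+,\qquad \dot u_1\ge\kappa u_1^2,\label{eq:top}\\
u_1(t+\tau)\ge2^{1-n}\,n!\,\tau^{n-1}u_n(t)\qquad(1\le n\le N,\ \tau>0).\label{eq:casc}
\end{gather}
In particular, $u_1(t+1/N)\ge N6^{-N}u_N(t)$.
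\end{lemma}

\begin{proof}
Let $U\in\cC$. The quadratic term is the truncated product of $\theta U'\in\cC$ and $\theta^{-1}(e^\theta-1)U'$, which has nonnegative coefficients. It therefore lies in $\cC$, and its first coefficient is $u_1^2$.

We check that the vector field does not point out of $\cC$. On the face $u_1=0$ this follows from (i), and on the other faces from (ii). The forcing enters only on the face $n=N$, where $\rho_N\eta\le\delta$ ensures that it is absorbed. The field is locally Lipschitz in $U$, so Nagumo's invariance theorem \cite{Bl} gives $U(t)\in\cC$.

Now (i) yields \eqref{eq:top} and $\dot u_n\ge\frac12n(n+1)u_{n+1}$ for $n<N$. Repeated integration gives \eqref{eq:casc}. The last claim follows from $N!\ge(N/e)^N$ and $2e<6$.
\end{proof}

\subsection{Explosion of the cumulant closure}

We impose the following condition on the initial law.

\medskip
\noindent\textbf{(Z)} \emph{The function $M(\cdot,0)$ has a zero. The least modulus $R$ of a zero exceeds $2$, and the zeros $Re^{i\varphi_1},\dots,Re^{i\varphi_\ell}$ of modulus $R$ are simple.}
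\medskip

\noindent Put $S_N=\sum_{j=1}^\ell\cos\big((N+1)\varphi_j\big)$.

\begin{theorem}[Explosion]\label{th:K}
Assume (Z) and let $\varepsilon>0$. For all sufficiently large $N$ with $S_N\ge\varepsilon$, the cumulant closure satisfies
\[
T_N\le\frac{8\log(7R)+2}{N},\qquad \lim_{t\uparrow T_N}\bar m_1(t)=-\infty .
\]
These conclusions hold on a set of orders with bounded gaps. If $\ell=2$ and $\varphi_1/\pi$ is irrational, they hold on a set of lower density at least $1/2$.
\end{theorem}

\begin{proof}
\emph{The error equation.} Choose $2<r<R<R'$ so that $M(\cdot,0)$ has only the $\ell$ given zeros in $|\theta|\le R'$. For some $t_1>0$ and all $t\le t_1$, the zeros of $M(\cdot,t)$ in this disc are $\ell$ continuously differentiable functions $\theta_j(t)$, with $r<|\theta_j(t)|<R'$.

Let $K=\log M=\sum k_n\theta^n$ and $\bar K=\Pi_N\log\bar M$. By \eqref{eq:M},
\[
\partial_tK=(e^\theta-1)\big(K''+(K')^2\big)+b_1K'+b_0 ,
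\]
and $\bar K$ satisfies the same equation with $\Pi_N$ applied to the right-hand side. Hence $U=\bar K-\Pi_NK$ has $U(0)=0$ and $u_1=m_1-\bar m_1$, and it solves
\begin{equation}\label{eq:errK}
\dot U=\cL U+\Pi_N\big[(e^\theta-1)(U')^2\big]+f\theta^N,\qquad f=-N(N+1)k_{N+1}.
\end{equation}
Here $h=0$ and $\theta g=b_1+2(e^\theta-1)K'$. By Cauchy's estimate, \eqref{eq:gh} holds on $[0,t_1]$ with $B$ independent of $N$.

\emph{The forcing.} High cumulants are governed by the nearest zeros, a fact that is standard in counting statistics \cite{FG}. Integrating $\theta^{-N-1}M'/M$ over $|\theta|=R'$ gives, uniformly on $[0,t_1]$,
\[
f(t)=N\sum_{j=1}^\ell\theta_j(t)^{-N-1}+O\big(N(R')^{-N}\big).
\]
Put $A=NR^{-N-1}$ and recall that $\theta_j(t)=\theta_j(0)(1+O(t))$. There are constants $c\in(0,1]$ and $C$ such that, for large $N$ with $S_N\ge\varepsilon$,
\begin{equation}\label{eq:fb}
f(t)\ge\tfrac12\varepsilon A\ \text{ on }[0,c/N],\qquad |f(t)|\le CAe^{CNt}\ \text{ on }[0,t_1].
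\end{equation}

\emph{Growth.} Consider the solution of \eqref{eq:mod} with this $f$ and $\kappa=1$. By \eqref{eq:top} and \eqref{eq:fb}, for large $N$ and as long as the solution exists,
\begin{equation}\label{eq:uN}
u_N(t)\ge\varepsilon AN^{-2}e^{N^2t/8},\qquad c/N\le t\le t_1 .
\end{equation}
On this interval $\eta N^2u_N\ge|f|$ for large $N$, and before it $f$ is positive. So the maximum in \eqref{eq:mod} always equals $f$. The solution is therefore the solution of \eqref{eq:errK}, and Lemma~\ref{le:flow} applies to the true error.

At $t_*=8\log(7R)/N$, inequality \eqref{eq:uN} gives $u_N(t_*)\ge6^N$ for large $N$. Hence $u_1(t_*+1/N)\ge N$, if the solution exists until then. Since $\dot u_1\ge u_1^2$, we obtain $T_N\le t_*+2/N$.

\emph{The mean.} Fix $N$ and put $Z=\max(1,\max_nu_n^{1/n})$. Give $u_n$ the weight $n$. Every term of $\dot u_n$ has weight at most $n+1$, so $\dot Z\le C_NZ^2$ almost everywhere. Since $Z\to\infty$ as $t\uparrow T_N$, we get $Z(t)\ge1/(C_N(T_N-t))$.

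For $t$ near $T_N$, apply \eqref{eq:casc} to an index $n$ that attains $Z(t)$, and let $\tau\uparrow T_N-t$. This gives $u_1(T_N-)\ge c_N/(T_N-t)$ for some $c_N>0$. Letting $t\uparrow T_N$ shows that $u_1(T_N-)=\infty$.

\emph{The set of orders.} The return times of a torus rotation to a neighborhood of the identity have bounded gaps. Hence so does $\{N:S_N\ge1/2\}$. If $\ell=2$, the two zeros are conjugate and $S_N=2\cos((N+1)\varphi_1)$. The density statement follows from equidistribution on letting $\varepsilon\downarrow0$.
\end{proof}

\subsection{Divergence of the central moment and Hermite closures}

For the other two Gaussian closures, we need neither condition (Z) nor a restriction on the orders.

\begin{theorem}[Divergence]\label{th:H}
Suppose that $\Prob\big(\psi_\alpha(0,Q(0))>0\big)>0$, and let $\tau_N=9N^{-1}\log\log N$. For the central moment closure and for the Hermite closure,
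\[
\lim_{N\to\infty}\ \sup_{0\le t<\min(T_N,\tau_N)}\ \max_{j\le3}|\bar m_j(t)|=\infty .
\]
\end{theorem}

\begin{proof}
Suppose that the supremum is bounded along a subsequence, and take $N$ large in that subsequence. Constants below do not depend on $N$.

\emph{The error equation.} Let $\bar v=\bar m_2-\bar m_1^2$ for the Hermite closure, and $\bar v=0$ for the central moment closure. The first two moment equations show that $\bar m_1$, $\bar v$ and their time derivatives are bounded. Put $P=\bar m_1\theta-\bar v\theta^2/2$ and $W=Me^P$. By \eqref{eq:M},
\[
\partial_tW=(e^\theta-1)W''+g\,\theta W'+hW,
\]
where
\[
\theta g=b_1-2(e^\theta-1)P',\qquad h=b_0-b_1P'+(e^\theta-1)\big((P')^2-P''\big)+\partial_tP .
\]
These series satisfy \eqref{eq:gh} with $r=3$ and a fixed $B$.

The series $\bar Me^P$ solves the same equation through degree $N$, and its coefficient of degree $N+1$ is zero. So $U=\Pi_N[(\bar M-M)e^P]$ has $U(0)=0$ and $u_1=m_1-\bar m_1$, and
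\[
\dot U=\cL U+(-1)^NF\,\theta^N,\qquad F(t)=\frac{\E\,H_{N+1}\big(Q(t)-\bar m_1;\bar v\big)}{(N-1)!}.
\]
Here $H_n$ is defined by $e^{y\theta-v\theta^2/2}=\sum_nH_n(y;v)\theta^n/n!$. This equation is linear with bounded coefficients, so $T_N>\tau_N$.

\emph{The forcing.} The roots of $H_n(\cdot\,;v)$ are $\sqrt v$ times those of the probabilists' Hermite polynomial, so their modulus is at most $2\sqrt{|v|n}$. Thus $x\mapsto H_{N+1}(x-\bar m_1;\bar v)$ is real and monic, with all roots in a disc $|x|\le A\sqrt N$. Its modulus is at most $(2A\sqrt N)^{N+1}$ on $[0,A\sqrt N]$. For larger $x$, its value is at least $(x-A\sqrt N)^{N+1}$. Since $Q\ge0$, it follows that
\begin{equation}\label{eq:Fminus}
F^-(t)\le C^NN^{-N/2},\qquad 0\le t\le\tau_N .
\end{equation}

Choose $x_0$ with $\Prob(Q(0)=x_0)>0$ and $\psi_\alpha(0,x_0)>0$, and let $k=\lceil N/\log N\rceil$. For $N^{-2}\le t\le2N^{-2}$, the paths with $k-x_0$ births and no deaths give
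\[
\Prob(Q(t)=k)\ge\Prob(Q(0)=x_0)\,e^{-Ck^2t}\,\frac{(ct)^{k-x_0}}{(k-x_0)!}\ge N^{-4k}\ge e^{-8N}.
\]
On this time interval, therefore,
\begin{equation}\label{eq:Fplus}
F(t)\ge e^{-8N}\frac{(k/2)^{N+1}}{N!}-C^NN^{-N/2}\ge(C'\log N)^{-N}.
\end{equation}

\emph{Growth.} Write $(-1)^NU=U^+-U^-$, where $\dot U^\pm=\cL U^\pm+F^\pm\theta^N$ and $U^\pm(0)=0$. Lemma~\ref{le:flow} with $\kappa=0$ applies to $U^+$, because its forcing is nonnegative. Together with \eqref{eq:Fplus} it gives
\[
u_1^+(\tau_N)\ge C^{-N}(\log N)^{-N}e^{N^2\tau_N/8}=C^{-N}(\log N)^{N/8}\longrightarrow\infty .
\]
The norm of $\cL$ on the $\ell^1$ space of coefficients is at most $CN^2$. By \eqref{eq:Fminus},
\[
|u_1^-(\tau_N)|\le C^NN^{-N/2}(\log N)^{CN}\longrightarrow0 .
\]
Hence $|m_1(\tau_N)-\bar m_1(\tau_N)|\to\infty$, which is a contradiction.
\end{proof}

\subsection{Steady states of networks}

The trace computation of Section 3.1 extends to any dimension. Consider a Markov process $X$ on a subset of $\mathbb Z^d$ with finitely many jump vectors $\nu_j$. Suppose that the rates $\psi_j$ are time-independent polynomials of degree at most two, with Hessians $A_j$. Put
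\[
D(x)=\sum_j\nu_j\psi_j(x),\qquad \chi=\sum_j\nu_j^{\top}A_j\nu_j .
\]
The three Gaussian closures are defined by imposing \eqref{eq:close} on all terms of total degree $N+1$, with $\Phi=\E e^{\theta\cdot X}$.

\begin{theorem}[Volume growth]\label{th:net}
In cumulant coordinates, the vector field of each Gaussian closure has divergence
\begin{equation}\label{eq:div}
\binom{N+d}{d+1}\left[\operatorname{div}D(\bar m)+\frac{N-1}{2(d+2)}\,\chi\right],
\end{equation}
where $\bar m$ is the computed mean vector. Suppose that $\chi>0$, and fix $B>0$. Let $N$ be so large that the bracket is positive for all $|\bar m|\le B$. Then the initial vectors whose solutions are bounded on $[0,\infty)$ and keep $|\bar m|\le B$ form a Lebesgue null set. In particular, the closure has no stable equilibrium or stable cycle in the region $|\bar m|<B$.
\end{theorem}

\begin{proof}
The series $K=\log\Phi$ satisfies
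\[
\partial_tK=\sum_j(e^{\nu_j\cdot\theta}-1)\Big[\psi_j(\nabla K)+\tfrac12\operatorname{tr}(A_j\nabla^2K)\Big].
\]
Cumulants of order $N+1$ enter only the equations of order $N$. Each closure expresses them through cumulants of order less than $N$, so they do not contribute to the divergence.

The part of the linearized equation that preserves degree is
\[
\sum_j\Big[(\nu_j\cdot\theta)\,\nabla\psi_j(\bar m)\cdot\nabla+\tfrac14(\nu_j\cdot\theta)^2\operatorname{tr}(A_j\nabla^2)\Big].
\]
Its diagonal entry at the monomial $\theta^n$ is
\[
\sum_in_i\,\partial_iD_i(\bar m)+\frac14\sum_j\Big[\sum_i\nu_{ji}^2(A_j)_{ii}\,n_i(n_i-1)+2\sum_{i\ne l}\nu_{ji}\nu_{jl}(A_j)_{il}\,n_in_l\Big].
\]
Summing over $|n|\le N$, we have $\sum n_i=\binom{N+d}{d+1}$. For $i\ne l$ we also have $\sum n_i(n_i-1)=2\sum n_in_l=2\binom{N+d}{d+2}$. This gives \eqref{eq:div}.

Now let $\mathcal K$ be a compact subset of $\{|\bar m|\le B\}$, and let $\mathcal S$ be the set of points whose forward orbits stay in $\mathcal K$. By Liouville's formula, $e^{ct}\operatorname{vol}\mathcal S\le\operatorname{vol}\mathcal K$ for some $c>0$ and all $t\ge0$. So $\mathcal S$ is null, and we conclude by exhausting the region with countably many compact sets.
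\end{proof}

A bimolecular mass-action reaction with rate constant $k$, reactants $i,l$ and jump $\nu$ contributes $2k\nu_i\nu_l$ to $\chi$. Thus $\chi>0$ for any network whose nonlinear reactions are bindings and dimerizations, such as Michaelis-Menten kinetics. Eliminating conserved quantities does not change $\chi$.

For the model \eqref{eq:rates} with constant coefficients, \eqref{eq:div} shows that every stable equilibrium of a Gaussian closure has
\begin{equation}\label{eq:thr}
\bar m_1\ge\frac{N+2}{6}+\frac{\beta-\mu}{2}.
\end{equation}

\section{Poisson Closures}

We return to the model \eqref{eq:rates}. In the variable $s$, the second order term of the forward equation is dissipative. Fix $r>1$. For $\Phi=\sum\phi_ns^n$, define
\[
\|\Phi\|=\sum_n|\phi_n|r^n,\qquad |\Phi|_0=\max_{0\le s\le1}|\Phi(s)| .
\]
The first norm is submultiplicative and is not increased by $\Pi_N$.

\begin{lemma}\label{le:diss}
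Suppose that $\|g\|,\|h\|\le B$, and that $U=\sum_{n=1}^Nu_ns^n$ solves
\begin{equation}\label{eq:errP}
\dot U=s(1-s)U''+\Pi_N[g\,sU'+hU]+fs^N .
\end{equation}
Then the right derivative of $\|U\|$ is at most $-\|U\|+C|U|_0+|f|r^N$, where $C$ depends only on $B$ and $r$.
\end{lemma}

\begin{proof}
We have $s(1-s)U''=\sum n(n-1)u_n(s^{n-1}-s^n)$. The right derivative is therefore at most
\[
\sum_n\Big[B(n+1)-\Big(1-\frac1r\Big)n(n-1)\Big]|u_n|r^n+|f|r^N\le-2\|U\|+C_1\sum_{n\le n_1}|u_n|+|f|r^N,
\]
where $C_1$ and $n_1$ depend only on $B$ and $r$.

It remains to show that $C_1\sum_{n\le n_1}|u_n|\le\|U\|+C|U|_0$ for some $C$ and all polynomials $U$. Otherwise there is a sequence with $\sum_{n\le n_1}|u_n|=1$, $\|U\|\le C_1$ and $|U|_0\to0$. By Montel's theorem, a subsequence converges on $|s|<r$ to a nonzero analytic function that vanishes on $[0,1]$. This is impossible.
\end{proof}

\begin{theorem}[Convergence]\label{th:P}
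Let $I$ be a bounded interval $[0,T]$, or let $I=[0,\infty)$ and $\inf\mu>0$.
\begin{enumerate}
\item[(a)] The Poisson-Charlier closure exists on $I$ for all large $N$. For every fixed $j$ and every $r>1$, we have $\sup_I|\bar m_j-m_j|=O(r^{-N})$.
\item[(b)] Suppose that $R_1>1$ and $\Gamma(z,t)\ne0$ for $|z-1|<R_1$ and $t\in I$. Then the same conclusions hold for the factorial cumulant closure, for every $r\in(1,R_1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $1<r<r'$, with $r'<R_1$ in case (b). Let $\bar Y$ be the polynomial of degree at most $N$ whose coefficients are the closure's variables, so that
\[
\text{(a)}\quad Y=e^{\bar m_1s}G,\quad \bar G=e^{-\bar m_1s}\bar Y;\qquad\qquad
\text{(b)}\quad Y=\log G,\quad \bar G=e^{\bar Y}.
\]
In both cases $\bar G$ carries the closure's moments through order $N+1$. Put $U=\bar Y-\Pi_NY$. We work on the maximal initial subinterval of $I$ on which the closure exists and $\|U\|<1/N$.

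\emph{The error equation.} In case (a), the bounds on $u_1=m_1-\bar m_1$ and on $u_2$ show that $\bar m_1$, $\bar m_2$ and $\dot{\bar m}_1$ are bounded. Hence $Y$ is uniformly bounded on $|s|\le r'$. In case (b), the same follows from \eqref{eq:growth} and the Borel-Carath\'eodory inequality.

By \eqref{eq:G}, $U$ solves \eqref{eq:errP} with $f=-N(N+1)[Y]_{N+1}=O(N^2(r')^{-N})$. Writing $b=\beta(1-s)-\mu$, the coefficients are
\begin{align*}
\text{(a)}\quad&g=b-2\bar m_1(1-s),&&h=s\big[\bar m_1^2(1-s)-\bar m_1b-\lambda+\dot{\bar m}_1\big];\\
\text{(b)}\quad&g=b+(1-s)(2Y'+U'),&&h=0 .
\end{align*}
Since $\|U'\|\le N\|U\|<1$, the norms $\|g\|$ and $\|h\|$ are bounded uniformly in $N$ and $t$.

\emph{A bound on $[0,1]$.} We have $\|\bar Y\|\le C$, and the equation for $\bar Y$ gives $\|\partial_t\bar Y\|\le CN^2$. Thus $\|\partial_t\bar G-\cA\bar G\|\le CN^2$. This residual has no terms of degree at most $N$, so its modulus on $[0,1]$ is at most $\epsilon s$, where $\epsilon=CN^2r^{-N}$. For the same reason, $|\bar G-G|\le\epsilon s$ at time zero.

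The operator $\cA$ obeys the maximum principle on $[0,1]$: at a positive maximum of a function $w$, including one at an endpoint, $\cA w\le0$. If $I$ is bounded, we compare $\pm(\bar G-G)$ with $\epsilon(1+t)$. Otherwise we compare it with a multiple of $\epsilon\phi$, where $\phi=1-e^{-\beta^*s}$ and $\beta^*=1+\sup\beta$. This function satisfies $\phi\ge cs$ and $\cA\phi\le-\mu s\phi'\le-cs$ for some $c>0$.

In either case $|\bar G-G|_0\le C\epsilon$. As $Y$ and $\bar Y$ are real and bounded on $[0,1]$, and $|Y-\Pi_NY|_0\le Cr^{-N}$, we obtain
\begin{equation}\label{eq:U0}
|U|_0\le CN^2r^{-N}.
\end{equation}

\emph{Conclusion.} Lemma~\ref{le:diss} now gives $\|U\|\le CN^2\big(r^{-N}+(r/r')^N\big)$, which is below $1/(2N)$ for large $N$. So our subinterval is all of $I$. Markov's inequality for derivatives of polynomials and \eqref{eq:U0} give $|u_j|\le C_jN^{2j+2}r^{-N}$. The error in the $j$th moment is bounded by a constant times $|u_1|+\dots+|u_j|$. The power of $N$ is absorbed by running the argument with a slightly larger $r$.
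\end{proof}

\section{Explicit Results for Some Birth-Death Processes}

A negative zero of $\Gamma$ corresponds to zeros of $M$ of modulus at least $\pi$. Condition (Z) therefore holds if $Q(0)$ is a deterministic or Poisson variable plus an independent, nondegenerate Bernoulli variable. One customer whose presence is uncertain is enough to make the cumulant closure explode.

The dynamics also produce laws that satisfy (Z). When $\beta\equiv0$, the model \eqref{eq:rates} is an infinite server queue with pairwise abandonment: each customer leaves at an additional rate equal to the number of others present. For this queue with constant $\lambda>0$ and $\mu$, Liggett and Vandenberg-Rodes \cite[Theorem 1.1, Corollary 3.4, Proposition 3.7]{LV} proved the following. The class of laws with generating function
\begin{equation}\label{eq:LV}
z^qe^{\alpha(z-1)}\prod_i(1-p_i+p_iz),\qquad q\in\{0,1,\dots\},\quad\alpha\ge0,\quad 0\le p_i<1,\quad\sum_ip_i<\infty,
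\end{equation}
is preserved by the evolution and is closed under weak convergence. Approximating the rates by step functions extends the preservation to continuous $\lambda(t)>0$ and $\mu(t)$.

\begin{proposition}\label{pr:Z}
Suppose that $\lambda(t)>0$ for all $t$, that $\inf\mu>0$, and that $Q(0)$ is deterministic or Poisson.
\begin{enumerate}
\item[(a)] If $\beta\equiv0$, then the law of $Q(t_0)$ satisfies (Z) for every $t_0>0$. Moreover, the hypothesis of Theorem~\ref{th:P}(b) holds on $[t_0,\infty)$.
\item[(b)] For general $\beta$ with $\beta(0)\ne\E Q(0)$, the law of $Q(t_0)$ satisfies (Z) for all sufficiently small $t_0>0$ outside a countable set.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t>0$, we have $m_1(t)>0$ and $\Gamma(0,t)>0$. We begin with two observations.

First, suppose that $z_0$ is a zero of $\Gamma(\cdot,t_0)$ of multiplicity $k\ge2$, where $t_0>0$. Let $z_1(t),\dots,z_k(t)$ be the nearby zeros and $\bar z(t)$ their average. Put $\Sigma(t)=\sum(z_i-\bar z)^2$. The power sums of the $z_i-z_0$ are contour integrals involving $\Gamma'/\Gamma$, so $\Sigma$ is continuously differentiable. We have $\Sigma(t_0)=0$, and by \eqref{eq:Gamma},
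\begin{equation}\label{eq:split}
\dot\Sigma(t_0)=-2\operatorname*{Res}_{z=z_0}\frac{(z-z_0)\,\partial_t\Gamma}{\Gamma}=-2k(k-1)z_0(1-z_0)\ne0 .
\end{equation}

Second, $\Gamma(\cdot,t_0)$ has order at most one by \eqref{eq:growth}. If it has no zero, Hadamard's theorem shows that $Q(t_0)$ is Poisson, with mean $\alpha=m_1(t_0)$. In that case $y(t)=[\log G]_2$ satisfies, by \eqref{eq:G},
\begin{equation}\label{eq:y}
y(t_0)=0,\qquad \dot y(t_0)=\alpha\big(\beta(t_0)-\alpha\big).
\end{equation}

(a) For all $t>0$, the function $\Gamma$ has the form \eqref{eq:LV} with $q=0$. Its zeros are negative, so $\Sigma\ge0$ on both sides of $t_0$. This contradicts \eqref{eq:split}, and so all zeros are simple. Similarly $y=-\frac12\sum p_i^2\le0$ contradicts \eqref{eq:y}, and so a zero exists. This proves (Z).

The laws of $Q(t)$ are tight by \eqref{eq:growth}, the rates are bounded on finite sets, and $\inf\mu>0$. Hence $\Gamma(0,t)\ge c>0$ for all $t\ge t_0$. Since $|\Gamma(z,t)-\Gamma(0,t)|\le|z|$ for $|z|\le1$, all zeros lie in $(-\infty,-c]$. We may take $R_1=1+c$.

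(b) By \eqref{eq:split}, the pairs $(z_0,t_0)$ with a given multiplicity $k\ge2$ are isolated from one another. So multiple zeros occur at only countably many times. For small $t$ we have $m_1(t)\ne\beta(t)$, and \eqref{eq:y} shows that the times at which there is no zero are also isolated. Finally, $M(\cdot,0)$ has no zeros, so $M(\cdot,t)$ has none in $|\theta|\le2$ for small $t$.
\end{proof}

Thus, for the queue in part (a), suppose that the closures are given the exact moments at any positive time. The cumulant closure then explodes within time $O(1/N)$ along a set of orders with bounded gaps. The factorial cumulant closure, given the same data, converges geometrically and uniformly for all later times.

\section{Conclusion and Final Remarks}

We have shown that raising the order does not in general make the Gaussian closures of the logistic process converge, even on an arbitrarily short time interval. Replacing powers by falling factorials removes the instability. This supports the preference for a discrete reference distribution expressed in \cite{EP}.

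These results do not conflict with the accuracy of low order closures for large populations. For example, \eqref{eq:thr} excludes a stable equilibrium near the true mean only when $N$ is at least comparable to that mean. The constants in Theorem~\ref{th:P} also depend on the rates.

Several cases remain open. Theorem~\ref{th:K} does not cover the orders with $S_N\le0$. Nor does it cover a cumulant closure started from an exactly deterministic or Poisson law, where the sign of the error depends on cancellations in an initial layer. Our transient results do not include concave quadratic birth rates or the Erlang-A queue, which are the numerical examples of \cite{EP}. For networks, it would be interesting to find a multivariate version of the cone.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:cone}}

Throughout, $C$ denotes constants that depend only on $B$ and $r$. We choose large integers $J$, $n_0$, $L$ and $N_0$, in this order. Set $u_0=u_{N+1}=0$. Then
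\begin{equation}\label{eq:L}
[\cL U]_n=n(n+1)u_{n+1}+\sum_{k=0}^{n-1}\frac{(n-k)(n-k-1)}{(k+2)!}u_{n-k}+\sum_{k=0}^{n-1}\big((n-k)g_k+h_k\big)u_{n-k}.
\end{equation}
Call the three terms $[\cL_1U]_n$, $[\cL_2U]_n$ and $[\cL_3U]_n$.

\paragraph{The cone.} With $q=3/4$, define
\[
\rho_n=2\min\Big(1,\frac nL\Big)\,\frac{1-q^{N+2-n}}{1-q^{N+1-n}},\qquad 2\le n\le N .
\]
The last factor increases with $n$ and equals $7/4$ at $n=N$. So $\rho_n$ is increasing and at most $7/2$. The product of consecutive last factors telescopes, and every $U\in\cC$ satisfies
\begin{equation}\label{eq:geo}
0\le u_{n-k}\le4\cdot2^ku_n .
\end{equation}
Since $r>2$, it follows that
\begin{equation}\label{eq:L3}
|[\cL_3U]_n|\le Cn\,u_n .
\end{equation}
Also $\cL_2U\in\cC$, because it is the truncated product of $\theta^2U''\in\cC$ and $(e^\theta-1-\theta)/\theta^2$.

\paragraph{Proof of (i).} If $n\ge n_0$, then
\[
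[\cL_2U+\cL_3U]_n\ge\big(\tfrac12n(n-1)-Cn\big)u_n\ge\tfrac14n^2u_n .
\]
If $n<n_0$, then $u_n\le\rho_{n_0}u_{n+1}\le(4n_0/L)u_{n+1}$. For large $L$, the bound \eqref{eq:L3} is then at most $\frac12n(n+1)u_{n+1}$. These two estimates give (i).

\paragraph{Proof of (ii): small $n$.} Let $U\in\cC$ with $u_{n-1}=\rho_nu_n$. For $n\le N/2$ and large $N$,
\begin{equation}\label{eq:ratio}
\frac{\rho_{n+1}}{\rho_n}\le\Big(1+\frac1n\Big)\big(1+q^{N/2}\big)\le1+\frac3{2n}.
\end{equation}
For such $n$, the contribution of $\cL_1$ to $\Delta_n(U)$ is
\begin{equation}\label{eq:L1}
\rho_nn(n+1)u_{n+1}-n(n-1)u_n\ge n\Big[\frac{2n(n+1)}{2n+3}-(n-1)\Big]u_n\ge\frac n2u_n .
\end{equation}
The contribution of $\cL_2$ is nonnegative. By \eqref{eq:L3}, that of $\cL_3$ has modulus at most $Cn\rho_nu_n$. For $n\le n_0$ and large $L$ this is at most $nu_n/2$, which proves (ii) in this range.

\paragraph{Reduction to one vector.} Now let $n>n_0$. If $u_n=0$, then $\Delta_n(U)=\rho_nn(n+1)u_{n+1}\ge0$. Otherwise define $V=\sum_{j=1}^Nv_j\theta^j$ by $v_n=u_n$ and $v_{j-1}=\rho_jv_j$ for $2\le j\le N$. Then
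\[
u_{n+1}\ge v_{n+1},\qquad u_{n-1}=v_{n-1},\qquad 0\le u_j\le v_j\quad(j\le n-2).
\]
In the linear form $\Delta_n$, the coefficient of $u_{n+1}$ is positive. For $2\le k\le n-1$, the coefficient of $u_{n-k}$ is
\[
(n-k)(n-k-1)\frac{\rho_n-k-2}{(k+2)!}+O(nr^{-k}),\qquad\text{where }\rho_n-k-2\le-\tfrac12 .
\]
It is always at most $Cnr^{-k}$. For $k\le J$ it is negative, once $n_0$ is large in terms of $J$. Using \eqref{eq:geo} and taking $J$ large, we get
\[
\Delta_n(U)\ge\Delta_n(V)-Cn\sum_{k>J}(2/r)^k\,v_n\ge\Delta_n(V)-\tfrac18n\,v_n .
\]
It therefore suffices to prove that $\Delta_n(V)\ge nv_n/4$ for $n>n_0$, and that $\Delta_N(V)\ge2\delta N^2v_N$ for some $\delta>0$.

\paragraph{The range $n_0<n\le N/2$.} With the convention $\rho_1=0$, the contribution of $\cL_3$ to $\Delta_n(V)$ equals
\[
\sum_{k=0}^{n-1}v_{n-k}\Big\{g_k\big[(n-k)(\rho_n-\rho_{n-k})+\rho_{n-k}\big]+h_k(\rho_n-\rho_{n-k})\Big\}.
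\]
By \eqref{eq:ratio} and $\rho_j\le7/2$, we have $\rho_{j+1}-\rho_j\le6/j$ for $1\le j<n$. Thus $0\le(n-k)(\rho_n-\rho_{n-k})\le6k$, and by \eqref{eq:geo} the sum has modulus at most $Cv_n$. With \eqref{eq:L1} and $\cL_2V\in\cC$, this gives $\Delta_n(V)\ge(n/2-C)v_n\ge nv_n/4$.

\paragraph{The range $N/2<n\le N$.} For some $\omega>0$,
\[
v_j=\omega\big(2^{N+1-j}-(3/2)^{N+1-j}\big),\qquad L\le j\le N+1,
\]
while $0\le v_j\le\omega2^{N+1-j}$ for $j<L$. For $x\in\{3/2,2\}$, put
\[
\Lambda_x(n)=\frac{n(n+1)}x+\sum_{k=0}^\infty\Big[\frac{(n-k)(n-k-1)}{(k+2)!}+(n-k)g_k+h_k\Big]x^k .
\]
This is a quadratic polynomial in $n$. Its leading coefficient is $\sigma(x)=(e^x-1)/x^2$, and its other coefficients are bounded by $C$.

Substitute the formula for $v_j$ into \eqref{eq:L} and extend the sums to infinity. The terms with $k>n-L$ cause an error of at most $CN^2(2/r)^{n-L}v_n$. Hence, uniformly for $N/2-1\le n\le N$,
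\[
R_n:=\frac{[\cL V]_n}{v_n}=\Lambda_2(n)+\big(\Lambda_2(n)-\Lambda_{3/2}(n)\big)\frac{q^{N+1-n}}{1-q^{N+1-n}}+o(1).
\]
Now $\sigma(2)=1.597\ldots$ exceeds $\sigma(3/2)=1.547\ldots$. For large $N$, both factors of the second term are therefore positive and increasing in $n$, and $\Lambda_2(n)-\Lambda_2(n-1)\ge3n$. So $R_n-R_{n-1}\ge n$.

From $n=N-1$ to $n=N$, the last fraction increases from $9/7$ to $3$. This gives $R_N-R_{N-1}\ge N^2/20$ for large $N$. Finally, $\Delta_n(V)=\rho_nv_n(R_n-R_{n-1})$ and $\rho_n\ge2$ in this range. Both required bounds follow, with $\delta=1/20$. \qed

\end{document}
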